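\documentclass[10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On network SIR models with local threshold lockdowns: exponentially many regimes and hardness of prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network SIR model in which each of $n$ subpopulations cuts its contacts by a fixed factor whenever its own prevalence exceeds a threshold. A node can be below its threshold, sliding on it, or above it, and we ask how many of the resulting $3^n$ patterns can occur in one epidemic. First, we prove that on every directed graph with positive self-weights the model has a unique solution in the equivalent-control sense, and that monotone regularizations of the threshold rule converge to it. Second, we show that for suitable weights, lockdown strengths, and small node-dependent thresholds, one epidemic on an undirected path passes through all $3^n$ patterns, and the last node undergoes at least $2\cdot3^{n-2}$ waves. Finally, we prove that deciding whether a given node ever reaches its threshold is NP-hard when the data are written in binary. This holds even if the graph is acyclic apart from self-loops and all nodes apply the same rule.
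\end{abstract}

\section{Introduction}\label{sec:1}
In the SIR model of Kermack and McKendrick \cite{KM}, the infection curve has a single peak. This property survives when the contact rate reacts to the state of the epidemic \cite{CS,ACF}. Alutto, Como, and Fagnani \cite{ACF} treat in particular a lockdown that is in force whenever the prevalence exceeds a threshold (see also \cite{XXT}). The trajectory then moves among three regimes: below the threshold, sliding along it, and above it. There is at most one lockdown period, and an explicit formula tells whether it occurs.

The same paper proposes, and simulates for smooth feedback, a network model with \emph{total control}. Each node $i$ chooses an activity level $f_i$ as a function of its own prevalence, and the contacts between $i$ and $j$ are multiplied by $f_if_j$. Using the threshold rule in this network model raises three questions.
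\begin{itemize}
\item Is the motion determined when several nodes slide at once?
\item How many of the $3^n$ combinations of regimes can one epidemic visit?
\item Is there still an efficient test of whether a node will be locked down?
\end{itemize}

The results we know on the shape of network SIR curves concern smooth models and point to simple behavior. Threshold properties of weighted averages are proved in \cite{Mei}. For constant rank-one interaction matrices, the curve of each node changes monotonicity at most twice, while multiple peaks are observed numerically for higher rank \cite{ACCF}. For rank-one matrices with smooth local feedback, an aggregate curve is unimodal under assumptions that include $y_jf_j(y_j)$ being increasing and concave \cite{NBF}. Repeated waves are known to arise from lockdown rules with hysteresis \cite{CDM} and in simulations of metapopulations \cite{Ven}. Forecasting is known to be hard in stochastic individual-based models \cite{SD,Ros}. The model studied here is deterministic, and its feedback has neither memory nor delay.

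We answer the three questions in turn. In Section \ref{sec:2} we prove existence, uniqueness, and continuous dependence of equivalent-control solutions on every graph with positive self-weights. In Section \ref{sec:3} we construct an undirected path, with suitably chosen thresholds and lockdown strengths, on which one epidemic visits all $3^n$ combinations and has exponentially many waves. In Section \ref{sec:4} we show that $3^{n-1}$ combinations can occur with a common, exponentially small threshold, and that predicting a lockdown from data written in binary is NP-hard.

The last two results have the same cause. A sliding node that imports more infection must tighten its lockdown, and so it exports \emph{less} infection. In the other two regimes it exports more. Each node therefore folds the signal that it receives, and successive nodes compose these folds. Obtaining exponential complexity from repeated folding is a familiar idea in linear programming \cite{KMi} and for neural networks \cite{Tel}, and related hardness results appear in \cite{DS,SL}. What we add is that local lockdowns perform such folds, and that a single finite outbreak can drive all of them.

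\section{A network SIR model with threshold terms}\label{sec:2}
Let $A$ be a nonnegative $n\times n$ matrix with positive diagonal, and let $\beta,\gamma>0$. The total control model of \cite{ACF} for the fractions $x_i$ of susceptible and $y_i$ of infected individuals is
\begin{equation}\label{model}
\dot x_i=-\beta x_if_i\sum_jA_{ij}f_jy_j,\qquad
\dot y_i=\beta x_if_i\sum_jA_{ij}f_jy_j-\gamma y_i .
\end{equation}
Node $i$ has a threshold $k_i\in(0,1)$ and a lockdown activity level $\theta_i\in(0,1)$. With $\eta_i=y_i/k_i$, its rule is
\begin{equation}\label{rule}
f_i=1\ \text{ if }\eta_i<1,\qquad f_i\in[\theta_i,1]\ \text{ if }\eta_i=1,\qquad f_i=\theta_i\ \text{ if }\eta_i>1 .
\end{equation}
We call the node \emph{open} if $\eta_i<1$, \emph{sliding} if $\theta_i<f_i<1$ (which forces $\eta_i=1$), and \emph{closed} if $\eta_i>1$. A \emph{pattern} assigns one of these three regimes to every node.

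In the proofs we measure time in units of $1/\gamma$ and put $B_{ij}=\beta A_{ij}k_j/(\gamma k_i)$. Then \eqref{model} becomes
\begin{equation}\label{norm}
\dot x_i=-k_iJ_i,\qquad \dot\eta_i=J_i-\eta_i,\qquad J_i=x_if_i\sum_jB_{ij}f_j\eta_j .
\end{equation}
This system also makes sense for $k_i=0$, a limit case that we will need. We call the data $(B,k,\theta,x(0),\eta(0))$ \emph{admissible} if $B\ge0$ has positive diagonal, $k\ge0$, $\theta\in(0,1)^n$, $x(0)\in(0,1]^n$, and $\eta(0)\ge0$.

A \emph{solution} consists of locally absolutely continuous functions $x,\eta$ and a measurable function $f$ that satisfy \eqref{rule} everywhere and \eqref{norm} almost everywhere (a.e.). This is the equivalent-control notion of solution \cite{Utk}. For $n=1$ it gives the Filippov solutions \cite{Fil} used in \cite{ACF}. For $n>1$ it keeps the product form $f_if_j$, which Filippov's convexification would not. Every solution satisfies $0<x_i\le1$ and $0\le\eta(t)\le e^{tB}\eta(0)$. Hence, on bounded time intervals, $(x,\eta)$ is Lipschitz and $x$ is bounded away from zero, locally uniformly in the data.

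We often use the fact that a Lipschitz function has derivative zero a.e.\ on each of its level sets. Given a real function $h$ on $[a,b]$, call $E\subseteq[a,b]$ a \emph{lower set} for $h$ if $t\in E$ and $h(t')<h(t)$ imply $t'\in E$. An \emph{upper set} is a lower set for $-h$. By \eqref{rule}, $\{f_i>c\}$ is a lower set and $\{f_i<c\}$ is an upper set for $\eta_i$.

\begin{lemma}\label{lem}
Let $h$ be Lipschitz on $[a,b]$, let $E\subseteq[a,b]$ be measurable, and let $\mu>0$. Assume that $E$ is a lower set on which $\dot h\ge\mu$ a.e., or an upper set on which $\dot h\le-\mu$ a.e. Then $E$ coincides, up to a null set, with an interval $[a,t_1]$, and $\mu(t_1-a)\le\max h-\min h$.
\end{lemma}
\begin{proof}
It suffices to treat a nonempty lower set. With $c=\sup_Eh$ we have $\{h<c\}\subseteq E\subseteq\{h\le c\}$. The set $E\cap\{h=c\}$ is null, because $\dot h=0$ a.e.\ on it. The function $\min\{h,c\}$ has nonnegative derivative a.e., so $\{h<c\}$ is an initial interval. Integrating $\dot h$ over it gives the bound.
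\end{proof}\medskip

We next identify the equivalent control. Fix a state $(x,\eta)$ with $x>0$, and put $I=\{i:\eta_i=1\}$ and $Q=\prod_{i\in I}[\ln\theta_i,0]$. A point $\varphi\in Q$ determines a control vector by $f_i=e^{\varphi_i}$ for $i\in I$ and by \eqref{rule} for $i\notin I$. For $i\in I$, let $G_i(\varphi)$ be the corresponding value of $\ln J_i$. All norms are maximum norms.

\begin{proposition}\label{prop:eq}
There exist $\varphi^*\in Q$ and $p\in(0,1)$ such that, for all $R>0$, $\varphi\in Q$, $i\in I$, and either sign,
\begin{equation}\label{push}
\|\varphi-\varphi^*\|\le R,\quad \pm(\varphi_i-\varphi_i^*)>(1-p)R\quad\Longrightarrow\quad \pm G_i(\varphi)\ge p(1-p)R .
\end{equation}
\end{proposition}
\begin{proof}
The Jacobian of $G$ is $\mathrm{Id}+P$, where $P_{ij}=B_{ij}f_j\eta_j/\sum_lB_{il}f_l\eta_l$. The matrix $P$ is nonnegative with row sums at most $1$. Since $B_{ii}>0$, there is $p\in(0,1)$ with $P_{ii}\ge p$ on $Q$ for all $i\in I$. Therefore $\|(\mathrm{Id}-P)/2\|\le1-p$, and the map that sends $\varphi$ to the coordinatewise projection of $\varphi-G(\varphi)/2$ onto $Q$ is a contraction. Its fixed point $\varphi^*$ satisfies $G_i(\varphi^*)\ge0$ if $\varphi_i^*<0$, and $G_i(\varphi^*)\le0$ if $\varphi_i^*>\ln\theta_i$.

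Under the hypothesis of \eqref{push} with the plus sign we have $\varphi_i^*<0$. Integrating the Jacobian along the segment from $\varphi^*$ to $\varphi$ gives
\[
G_i(\varphi)\ge G_i(\varphi)-G_i(\varphi^*)\ge(1+p)(1-p)R-(1-p)R=p(1-p)R .
\]
The other sign is symmetric.
\end{proof}\medskip

Let $f^*(x,\eta)$ be the control vector determined by this fixed point. It is continuous on each set of states where the signs of the $\eta_i-1$ are fixed, so it is a Borel function.

\begin{theorem}\label{th:wp}
For all admissible data, the following hold.
\begin{enumerate}
\item[(i)] System \eqref{rule}--\eqref{norm} has a solution on $[0,\infty)$. It is unique, up to changes of $f$ on a null set.
\item[(ii)] Let $(x^m,\eta^m,f^m)$ solve \eqref{norm} for admissible data that converge to the given ones. Assume that $f^m$ obeys either \eqref{rule} or $f_i^m=F_i^m(\eta_i^m)$, where $F_i^m$ is Lipschitz, nonincreasing, equal to $1$ on $[0,1-1/m]$, and equal to $\theta_i^m$ on $[1+1/m,\infty)$. Then, on bounded intervals, $(x^m,\eta^m)\to(x,\eta)$ uniformly and $f^m\to f$ in $L^1$.
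\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: limits are solutions.} Take a sequence as in (ii). By the Arzel\`a--Ascoli theorem, $(x^m,\eta^m)$ converges locally uniformly along a subsequence to some locally Lipschitz $(x,\eta)$. Define $f(t)=f^*(x(t),\eta(t))$.

For a.e.\ $t_0$ we have $\dot\eta_i(t_0)=0$ for all $i$ with $\eta_i(t_0)=1$. Fix such a $t_0$ and apply Proposition \ref{prop:eq} to the state at $t_0$. Put $R_l=(1-p)^l\max_i|\ln\theta_i|$, fix an integer $l_0$, and let $W=[t_0,t_0+\tau]$. For $i\in I$ put $\varphi_i^m=\ln\max\{f_i^m,\theta_i\}$, so that $\varphi^m(t)\in Q$.

If $\tau$ is small, then $f_j^m\to f_j(t_0)$ uniformly on $W$ for $j\notin I$. By taking $\tau$ small and then $m$ large, we can thus make $\dot\eta_i^m-(e^{G_i(\varphi^m)}-1)$ uniformly as small as we wish on $W$, for $i\in I$. By \eqref{push} there is $\mu>0$, depending only on $t_0$ and $l_0$, such that for these $\tau,m$, for all $l<l_0$, and a.e.\ on $W$,
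\begin{equation}\label{drift}
\|\varphi^m-\varphi^*\|\le R_l,\quad \pm(\varphi^m_i-\varphi_i^*)>R_{l+1}\quad\Longrightarrow\quad\pm\dot\eta_i^m\ge\mu .
\end{equation}
Let $\omega_m$ be the largest oscillation on $W$ of the functions $\eta_i^m$, $i\in I$. Lemma \ref{lem} and induction on $l\le l_0$ show that $\|\varphi^m-\varphi^*\|\le R_l$ a.e.\ on $[t_0+l\omega_m/\mu,\,t_0+\tau]$. By the choice of $t_0$, we have $\lim_m\omega_m=o(\tau)$. As $l_0$ is arbitrary,
\begin{equation}\label{avg}
\lim_{\tau\downarrow0}\limsup_{m\to\infty}\frac1\tau\int_{t_0}^{t_0+\tau}\|f^m(t)-f(t_0)\|\,dt=0 .
\end{equation}
Let $\chi$ be a weak-$*$ limit in $L^\infty$ of a subsequence of $\|f^m-f\|$. If $t_0$ is also a Lebesgue point of $\chi$ and $f$, then \eqref{avg} gives $\chi(t_0)=0$. Hence $\chi=0$ a.e., and $f^m\to f$ in $L^1$ on bounded intervals. We can now pass to the limit in the integral form of \eqref{norm}, so $(x,\eta,f)$ is a solution. The regularized systems are locally Lipschitz and have global solutions, so this proves existence.

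\emph{Step 2: right limits of the control.} Consider any solution and any $t_0\ge0$, and apply Proposition \ref{prop:eq} at $t_0$. Given $l_0$, implication \eqref{drift} holds for $\varphi=(\ln f_i)_{i\in I}$ and $\eta$ on a short interval $W=[t_0,t_0+\tau]$. Suppose that $\|\varphi-\varphi^*\|\le R_l$ a.e.\ on $W$, with $l<l_0$. By Lemma \ref{lem}, the set $\{\varphi_i>\varphi_i^*+R_{l+1}\}$ is essentially an interval $[t_0,t_1]$ on which $\eta_i$ strictly increases from $1$. On $(t_0,t_1]$ we would then have $\varphi_i=\ln\theta_i\le\varphi_i^*$, so $t_1=t_0$. The other sign is symmetric. By induction, $\|\varphi-\varphi^*\|\le R_{l_0}$ a.e.\ on $W$.

Thus the essential right limit of $f$ at every $t_0$ is $f^*(x(t_0),\eta(t_0))$. In particular, $f=f^*(x,\eta)$ a.e.

\emph{Step 3: uniqueness.} Let two solutions have the same state at $t_0$, and denote their differences by $\Delta$. It suffices to show that the states agree on some interval $[t_0,t_0+\tau]$. For small $\tau$ the controls of the nodes outside $I$ agree on it. Let $N_{ij}=\partial J_i/\partial\varphi_j\ge0$, for $1\le i\le n$ and $j\in I$, evaluated at the common state and at $\varphi^*$. By Step 2 and the mean value theorem,
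\[
\Delta J_i=\sum_{j\in I}(N_{ij}+o(1))\Delta\varphi_j+O(\|\Delta x\|+\|\Delta\eta\|)\qquad\text{a.e., as }\tau\downarrow0 .
\]
The $I\times I$ block of $N$ is $\mathrm{diag}(e^{G_i})(\mathrm{Id}+P)$, which is strictly diagonally dominant by rows. Reversing the signs of its off-diagonal entries gives a matrix with nonnegative inverse. Hence there are $\alpha_i>0$, $i\in I$, with
\begin{equation}\label{weights}
\alpha_jN_{jj}-\sum_{i\in I\setminus\{j\}}\alpha_iN_{ij}>\sum_{i\notin I}N_{ij}+\sum_ik_iN_{ij},\qquad j\in I .
\end{equation}
Put $V=\sum_{i\in I}\alpha_i|\Delta\eta_i|+\sum_{i\notin I}|\Delta\eta_i|+\sum_i|\Delta x_i|$. For $i\in I$ and a.e.\ $t$ there is a sign $\varsigma$ such that
\[
\tfrac{d}{dt}|\Delta\eta_i|=\varsigma\,\Delta\dot\eta_i,\qquad \varsigma\,\Delta\varphi_i=-|\Delta\varphi_i| .
\]
Where $\Delta\eta_i\neq0$, this follows from the monotonicity of \eqref{rule}. Where $\Delta\eta_i=0$, both derivatives vanish a.e.\ and the sign may be chosen freely. By \eqref{weights}, each $|\Delta\varphi_j|$ has a negative coefficient in the resulting upper bound for $\dot V$ when $\tau$ is small. So $\dot V\le\mathrm{const}\cdot V$, and $V=0$ by Gronwall's inequality.

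This proves (i). By uniqueness, all subsequential limits in Step 1 coincide, which proves (ii).
\end{proof}\medskip

\begin{remark}\label{rem:open}
Regimes are defined by strict inequalities on $\eta_i$ and $f_i$. By Theorem \ref{th:wp}(ii), if a solution spends a total time greater than $L$ in some pattern, then so do the solutions for all sufficiently close admissible data.
\end{remark}

\begin{remark}
For general vector fields, sliding on an intersection of switching surfaces is ambiguous and may depend on the regularization \cite{AS,GH}. Here the product $f_if_j$ and the condition $A_{ii}>0$ provide diagonal dominance. The use of such a condition for uniqueness goes back to the reflection problem of Harrison and Reiman \cite{HR}.
\end{remark}

\section{All lockdown patterns in one epidemic}\label{sec:3}
We describe the state of node $i$ by $w_i=\eta_i/f_i$, and the infection that it exports by $u_i=f_i\eta_i$. In logarithmic scale, this is Minty's parametrization of a monotone graph \cite{Min}. Rule \eqref{rule} gives $u_i=U_i(w_i)$, where
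\begin{equation}\label{fold}
U_i(w)=\begin{cases}w&\text{if }0\le w\le1,\\ 1/w&\text{if }1\le w\le1/\theta_i,\\ \theta_i^2w&\text{if }w\ge1/\theta_i .\end{cases}
\end{equation}
The node is open, sliding, or closed according as $w_i<1$, $1<w_i<1/\theta_i$, or $w_i>1/\theta_i$. The map $U_i$ is $1$-Lipschitz, $\eta_i=\sqrt{w_iu_i}$, and
\begin{equation}\label{wdyn}
\dot\eta_i=f_i\Big(x_i\sum_jB_{ij}u_j-w_i\Big).
\end{equation}
The sets $\{w_i<c\}$ and $\{w_i>c\}$ are, respectively, lower and upper sets for $\eta_i$.

A \emph{cascade} is an array of weights $C_{ij}\ge0$, for $2\le i\le n$ and $1\le j\le i$, with $C_{ii}<1$, together with levels $\theta_2,\dots,\theta_n$. The function $H_i(w)=w-C_{ii}U_i(w)$ vanishes at $0$ and has slope at least $1-C_{ii}$. We can therefore define the \emph{static response} to an input $s\ge0$ recursively by
\begin{equation}\label{static}
\bar u_1(s)=s,\qquad H_i(\bar w_i(s))=\sum_{j<i}C_{ij}\bar u_j(s),\qquad \bar u_i(s)=U_i(\bar w_i(s)).
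\end{equation}
Fix $K$ such that $K(1-C_{ii})\ge2(1+\sum_{j<i}C_{ij})$ for all $i\ge2$. By induction, $\bar w_i$ is $K^{i-1}$-Lipschitz and $\bar w_i(0)=0$. The next result shows that a solution follows the static response when its input is nearly constant.

\begin{proposition}\label{prop:track}
Consider a cascade, a solution of \eqref{rule}--\eqref{norm} with the same levels $\theta_2,\dots,\theta_n$, and constants $s\ge0$ and $\eps,M>0$. Put
\[
e_i=x_i\sum_jB_{ij}u_j-C_{i1}s-\sum_{2\le j\le i}C_{ij}u_j .
\]
Assume that, for all $i\ge2$, we have $T\ge M/(\theta_i\eps)$, and $\eta_i\le M$ and $|e_i|\le\eps$ a.e.\ on $[a,b]$. Then $|w_i-\bar w_i(s)|\le K^{i-1}\eps$ a.e.\ on $[a+(i-1)T,b]$, for all $i\ge2$.
\end{proposition}
\begin{proof}
Assume the claim for the indices $2,\dots,i-1$. By \eqref{wdyn} and \eqref{static}, a.e.\ on $[a+(i-2)T,b]$,
\[
\dot\eta_i=f_i\big(H_i(\bar w_i(s))-H_i(w_i)+e_i'\big),\qquad
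|e_i'|\le\Big(1+\sum_{j<i}C_{ij}\Big)K^{i-2}\eps\le\tfrac12(1-C_{ii})K^{i-1}\eps .
\]
On the upper set $\{w_i>\bar w_i(s)+K^{i-1}\eps\}$ this gives $\dot\eta_i\le-\frac12\theta_i(1-C_{ii})K^{i-1}\eps\le-\theta_i\eps$. On the lower set $\{w_i<\bar w_i(s)-K^{i-1}\eps\}$ it gives $\dot\eta_i\ge\theta_i\eps$. By Lemma \ref{lem}, both sets are essentially initial intervals of length at most $T$.
\end{proof}\medskip

We now state the main result. The local reproduction numbers $r_i=\beta A_{ii}/\gamma$ can be prescribed, provided that the first node is supercritical and the others are subcritical.

\begin{theorem}\label{th:all}
Let $n\ge2$, $\beta,\gamma,L>0$, $r_1>1$, and $r_2,\dots,r_n\in(0,1)$. There exist thresholds $k_i\in(0,1)$, levels $\theta_i\in(0,1)$, and a symmetric matrix $A$, with $\beta A_{ii}/\gamma=r_i$ and with $A_{ij}>0$ exactly when $|i-j|\le1$, for which the following hold. Start \eqref{model}--\eqref{rule} from $y_1(0)=1-x_1(0)=k_1/2$, with all other nodes fully susceptible. Then
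\begin{enumerate}
\item[(i)] the solution spends a total time greater than $L$ in each of the $3^n$ patterns;
\item[(ii)] $y_n$ makes at least $2\cdot3^{n-2}$ successive waves, each rising from below $k_n\sqrt{\theta_n}$ to above $k_n/\sqrt{\theta_n}$ and falling back below $k_n\sqrt{\theta_n}$.
\end{enumerate}
Both properties persist under sufficiently small changes of the data. Moreover, $\theta_n$ depends only on $r_1,\dots,r_n$, and it tends to $0$ as $r_1\to\infty$ with the other $r_i$ fixed.
\end{theorem}
\begin{proof}
By rescaling $L$ we may assume $\gamma=1$.

\emph{Step 1: the static response.} Put $\vartheta_1=r_1^{-1/2}$ and define $\vartheta_2,\dots,\vartheta_n\in(0,1)$ by
\begin{equation}\label{rec}
\vartheta_{i-1}=\frac{(1-r_i)\vartheta_i^3}{1-r_i\vartheta_i^2}.
\end{equation}
The right side is an increasing homeomorphism of $(0,1)$ in the variable $\vartheta_i$. So the $\vartheta_i$ are well defined, and $\vartheta_n\to0$ as $r_1\to\infty$. For $i\ge2$ let $\theta_i=\vartheta_i$, $C_{ii}=r_i$, and $C_{i,i-1}=\vartheta_i^{-2}-r_i$, with all other weights zero. By \eqref{rec},
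\[
H_i(\vartheta_i)=C_{i,i-1}\vartheta_{i-1},\qquad H_i(\vartheta_i^{-2})=C_{i,i-1}.
\]
Hence, as $\bar u_{i-1}$ increases from $\vartheta_{i-1}$ to $1$, $\bar w_i$ increases from $\vartheta_i$ to $\vartheta_i^{-2}$. It crosses the intervals $(\vartheta_i,1)$, $(1,\vartheta_i^{-1})$, and $(\vartheta_i^{-1},\vartheta_i^{-2})$, one for each regime. By \eqref{fold}, $U_i$ maps each of them homeomorphically onto $(\vartheta_i,1)$.

By induction on $i$, we have $\bar u_i(\vartheta_1)=\vartheta_i$, and $[\vartheta_1,1]$ splits into $3^{i-1}$ consecutive intervals with two properties. First, $\bar u_i$ maps each of them homeomorphically onto $[\vartheta_i,1]$. Second, each pattern of the nodes $2,\dots,i$ is the pattern of $(\bar w_2,\dots,\bar w_i)$ on the interior of exactly one of them.

Let $N=3^{n-2}$. At the $N+1$ endpoints of the intervals for $i=n-1$, the static prevalence $\sqrt{\bar w_n\bar u_n}$ takes the values $\theta_n$ and $1/\theta_n$ alternately, starting with $\theta_n$. By continuity there are $s_0<\dots<s_N$ in $(\vartheta_1,1)$ at which it is below $\sqrt{\theta_n}$ for even indices and above $1/\sqrt{\theta_n}$ for odd indices. Let $S$ consist of these points and of one interior point of each of the $3^{n-1}$ intervals for $i=n$.

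\emph{Step 2: the source.} Consider node $1$ in isolation, with $B_{11}=r_1$ and
\[
\theta_1^2=\frac{1+\delta}{r_1},\qquad k_1=\frac{\delta^2}{2(\sqrt{r_1}-1)},
\]
where $\delta>0$ is small. While $f_1$ is constant, put $q=r_1f_1^2$ and $\xi=qx_1-1$. Then $\dot\eta_1=\xi\eta_1$, and the classical SIR invariant reads
\begin{equation}\label{inv}
qk_1\eta_1+\psi(\xi)=\mathrm{const},\qquad\psi(\xi)=\xi-\ln(1+\xi)=\tfrac12\xi^2+O(|\xi|^3).
\end{equation}
Initially $q=r_1$ and $\xi$ is close to $r_1-1>0$. By \eqref{inv}, $\eta_1$ reaches $1$ when $x_1=1-O(\delta^2)$. The following continuation satisfies \eqref{rule}--\eqref{norm}, so it is the solution by Theorem \ref{th:wp}.
\begin{itemize}
\item \emph{Closed phase.} Here $q=1+\delta$, and $\xi$ starts at $\delta+O(\delta^2)>0$. By \eqref{inv}, $\eta_1$ rises to $\sqrt{r_1}+O(\delta)$ and returns to $1$ when $\xi=-\delta+O(\delta^2)$. Thus $u_1=\theta_1\eta_1$ rises from $\vartheta_1+O(\delta)$ to $1+O(\delta)$ and falls back, with $|\dot u_1|=|\xi|u_1=O(\delta)$.
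\item \emph{Sliding phase.} Now $\eta_1=1$, $\dot x_1=-k_1$, and $f_1=(r_1x_1)^{-1/2}\in(\theta_1,1)$, until $x_1=1/r_1$. Thus $u_1=f_1$ rises from $\vartheta_1+O(\delta)$ to $1$, with $\dot u_1=O(\delta^2)$.
\item \emph{Open phase.} Here $q=r_1$, and $\xi$ decreases from $0$. By \eqref{inv}, $\xi^2/2\le\psi(\xi)\le r_1k_1$. Thus $u_1=\eta_1$ falls from $1$ to $0$, with $|\dot u_1|=O(\delta)$.
\end{itemize}
So $u_1$ makes four monotone sweeps (up, down, up, down) at speed $O(\delta)$. For small $\delta$, each sweep passes through every point of $S$. These passage times are separated from each other, and from the ends of the sweeps, by at least a constant times $1/\delta$.

\emph{Step 3: the limit network.} Attach the other nodes by setting $B_{ij}=C_{ij}$ for $i\ge2$ and $j\le i$, $B_{ij}=0$ for $j>i$, and $k_2=\dots=k_n=0$. Node $1$ is unaffected, and $x_i\equiv1$ for $i\ge2$. From $\eta_1\le2\sqrt{r_1}$ and $\dot\eta_i\le C_{i,i-1}\eta_{i-1}-(1-r_i)\eta_i$ we get a bound $\eta_i\le M$ that does not depend on $\delta$.

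Choose $\eps$ so small that errors of size $K^n\eps$ in the $\bar w_i(s)$, $s\in S$, preserve all the strict inequalities of Step 1. Fix $T$ as in Proposition \ref{prop:track}. After each passage of $u_1$ through a point $s\in S$ during one of the four sweeps, consider the time window of length $nT+2L$. For small $\delta$ these windows are disjoint and lie within their sweeps. On them, $|e_2|=C_{21}|u_1-s|\le\eps$ and $e_i=0$ for $i>2$. By Proposition \ref{prop:track}, $|w_i-\bar w_i(s)|\le K^n\eps$ a.e.\ during the last $2L$ time units of each window.

In every sweep, the nodes $2,\dots,n$ therefore spend time at least $2L$ in each of their $3^{n-1}$ patterns. Node $1$ is closed in the first sweep, sliding in the third, and open in the fourth. This gives (i). The first two sweeps visit $s_0,\dots,s_N,\dots,s_0$ in this order, which yields $N$ waves of $\eta_n$. The last two sweeps yield $N$ more. This gives (ii), stated in terms of $\eta_n$.

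\emph{Step 4: a symmetric network.} By Theorem \ref{th:wp}(ii) and Remark \ref{rem:open}, properties (i) and (ii) hold on an open set of admissible data. This set contains the data of Step 3. For small $\lambda>0$, it therefore contains the data modified by
\[
k_i=\lambda^{i-1}k_1,\qquad B_{i-1,i}=\lambda^2B_{i,i-1},\qquad i=2,\dots,n .
\]
All thresholds are now positive. The matrix $A_{ij}=\gamma B_{ij}k_i/(\beta k_j)$ satisfies $A_{i-1,i}=A_{i,i-1}=\lambda\gamma C_{i,i-1}/\beta$, as required.
\end{proof}\medskip

\begin{remark}
The construction depends on the decreasing branch of \eqref{fold}, which exists because a lockdown also reduces the infection that a node exports. If the contacts in \eqref{model} were multiplied by $f_i$ alone, a node would export $\eta_i$. This is a nondecreasing function of $w_i$, so there would be no fold.
\end{remark}

\section{Common thresholds and hardness of prediction}\label{sec:4}
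In Theorem \ref{th:all} the thresholds decrease along the path. We now give all nodes the same threshold, so that $B=\beta A/\gamma$, and drive the cascade by an ordinary SIR wave that never triggers a lockdown at its source. Throughout this section $K=10$.

\begin{proposition}\label{prop:real}
There is an absolute rational constant $c_0>0$ with the following property. Consider a cascade with $C_{ii}=0$, $\sum_jC_{ij}\le4$, and $\theta_i\ge1/2$ for $i\ge2$. Let $0<\eps<K^{-n}$ and $0<\delta\le c_0\eps^2K^{-2n}$. Set $\theta_1=1/2$, $k_i=\delta^2$ for all $i$, and
\[
B_{11}=1+\delta,\qquad B_{ii}=\delta,\quad B_{i1}=2C_{i1}\quad(i\ge2),\qquad B_{ij}=C_{ij}\quad(2\le j<i),
\]
with all other entries zero. Start from $y_1(0)=1-x_1(0)=\delta^3$, with all other nodes fully susceptible, and put $s(t)=2\eta_1(t)$. Then
\begin{enumerate}
\item[(i)] node $1$ is always open, $s(t)\le1+\eps$ for all $t$, and for each $s_*\in[0,1]$ there is a time interval of length $1$ on which $|s(t)-s_*|\le2\eps$;
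\item[(ii)] $|w_i(t)-\bar w_i(s(t))|\le K^n\eps$ for all $i\ge2$ and a.e.\ $t\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
All implied constants are absolute. For the uncontrolled node $1$, invariant \eqref{inv} holds with $q=1+\delta$ and has the value $\delta^2/2+O(\delta^3)$. Hence $|\xi|=O(\delta)$ at all times, and $s$ rises from $2\delta$ to a peak $1+O(\delta)$ and then decreases to $0$. In particular $\eta_1<1$, so node $1$ is indeed uncontrolled. Moreover,
\[
|\dot s|=|\xi|s=O(\delta),\qquad \delta^2\int_0^\infty s\,dt=2(1-x_1(\infty))=O(\delta).
\]
This proves (i) if $c_0$ is small.

For $i\ge2$ we have $\eta_i(0)=0$ and $\dot\eta_i\le C_{i1}s+\sum_{2\le j<i}C_{ij}\eta_j-\eta_i/2$. By induction,
\begin{equation}\label{apriori}
\sup_{[0,t]}\eta_i\le K^{i-1}\sup_{[0,t]}s,\qquad\int_0^\infty\eta_i\,dt\le K^{i-1}\int_0^\infty s\,dt .
\end{equation}
Consequently $1-x_i(t)=\delta^2\big(\eta_i(t)+\int_0^t\eta_i\big)=O(K^n\delta)$ for all $t$.

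We apply Proposition \ref{prop:track} on $[t_0,t_0+nT+1]$, with input $s(t_0)$, $M=2K^n$, and $T=4K^n/\eps$. This interval has length $O(K^{2n}/\eps)$. On it,
\[
e_i=(x_i-1)\Big(C_{i1}s(t)+\sum_{2\le j<i}C_{ij}u_j\Big)+\delta x_iu_i+C_{i1}\big(s(t)-s(t_0)\big)=O(K^{2n}\delta/\eps).
\]
If $c_0$ is small, then $|e_i|\le\eps$ and $|s(t)-s(t_0)|\le\eps$ on the interval. Using the Lipschitz bound for $\bar w_i$, we get $|w_i(t)-\bar w_i(s(t))|\le2K^{n-1}\eps$ a.e.\ during its last unit of time. Taking $t_0=0,1,2,\dots$ proves (ii) for $t\ge nT$.

For $t\le nT$ we have $s(t)\le2\delta+\eps\le2\eps$. By \eqref{apriori}, $\eta_i\le2K^{n-1}\eps<1$, so $w_i=\eta_i$. Both $w_i(t)$ and $\bar w_i(s(t))$ then lie in $[0,2K^{n-1}\eps]$, and (ii) follows.
\end{proof}\medskip

\begin{corollary}\label{cor}
For every $n\ge2$ there are a directed path with self-loops, with $\beta A_{ij}/\gamma\le8$, levels $\theta_i\ge1/2$, and a common threshold $k\ge2^{-O(n)}$, and an epidemic seeded at node $1$, with the following property. Node $1$ stays open, and the other nodes spend time at least $1/\gamma$ in each of their $3^{n-1}$ patterns.
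\end{corollary}
\begin{proof}
Step 1 of the proof of Theorem \ref{th:all} also applies with $\vartheta_1=1/8$ and $r_i=0$ for $i\ge2$. It gives $\theta_i=2^{-3^{2-i}}\ge1/2$ and $C_{i,i-1}=\theta_i^{-2}\le4$. On each of the $3^{n-1}$ intervals, every $\ln\bar w_i$ is an affine function of $\ln s$ with slope $\pm1$, and the interval has logarithmic length $3^{2-n}\ln2$. At its geometric midpoint $s_*$, every $\bar w_i(s_*)$ is therefore at distance at least $3^{-n}$ from $1$ and from $1/\theta_i$. Apply Proposition \ref{prop:real} with $\eps=30^{-n}/4$ and $\delta=c_0\eps^2K^{-2n}$. For each such $s_*$, we get $|w_i-\bar w_i(s_*)|\le2K^n\eps<3^{-n}$ a.e.\ during one unit of time.
\end{proof}\medskip

An exponentially small threshold is necessary in Corollary \ref{cor}. Indeed, node $n$ has $y_n\ge k$ for a time at least $2\cdot3^{n-2}/\gamma$, while $\gamma\int_0^\infty y_n\,dt\le1$. Hence $k\le1/(2\cdot3^{n-2})$.

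We finally use the outbreak to run through all the inputs of a Boolean circuit.

\begin{theorem}\label{th:np}
Consider \eqref{model}--\eqref{rule} with $\beta=\gamma=1$, $\theta_i=1/2$, and $k_i=k$ for all $i$. Given $A$, $k$, and the initial state as rational numbers written in binary, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] $y_n(t)<k$ for all $t\ge0$;
\item[(b)] $y_n(t)\ge k$ and $f_n(t)<1$ a.e.\ on some time interval of length $1$.
\end{enumerate}
This holds even if $A$ is lower triangular, its entries are at most $3$, each row has at most three nonzero off-diagonal entries, and only node $1$ is initially infected.
\end{theorem}
\begin{proof}
We reduce from the satisfiability problem for a Boolean circuit with $m$ inputs and $g$ gates, each a NOT or a binary OR. This problem is NP-complete \cite{GJ}.

\emph{Step 1: a piecewise linear program.} We construct functions $d_1,\dots,d_n$ of $a\in[0,1]$, called \emph{lines}, of the form
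\begin{equation}\label{prog}
d_1(a)=a,\qquad d_i=|\ell_i-c_i|,\qquad \ell_i=\sum_{j<i}\pi_{ij}d_j,
\end{equation}
where $c_i\in[0,1]$ and $\ell_i$ is a convex combination of at most three earlier lines. All lines take values in $[0,1]$. We say that a line \emph{carries} a function $v$ if it equals $\kappa+v$ for a recorded constant $\kappa\in[0,1]$.

For the inputs, let $d_{j+1}=|d_j-2^{-j}|$ for $j<m$. For $j\le m$, line $d_j$ carries $v_j=d_j-2^{-j}$. Given signs $\varsigma_1,\dots,\varsigma_m$, put $a_{m+1}=2^{-m-1}$ and $a_j=2^{-j}+\varsigma_ja_{j+1}$. Downward induction gives $2^{-m-1}\le a_j\le2^{1-j}-2^{-m-1}$. Hence $d_j(a_1)=a_j$ and
\begin{equation}\label{signs}
\varsigma_jv_j(a_1)=a_{j+1}\ge2^{-m-1},\qquad j=1,\dots,m .
\end{equation}

For the gates, let $d=\kappa+v$ and $d'=\kappa'+v'$ be existing lines. A NOT gate is the line $|d-1|=1-d$, which carries $-v$. An OR gate consists of the three lines
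\[
1-d',\qquad h=\Big|\frac{d+(1-d')}2-\frac{\kappa+1-\kappa'}2\Big|=\frac{|v-v'|}2,\qquad \frac{d+d'}4+\frac h2=\frac{\kappa+\kappa'}4+\frac{\max\{v,v'\}}2 .
\]
The last of these carries $\max\{v,v'\}/2$.

For given $a$, declare input $j$ true if and only if $v_j(a)>0$. By induction over the gates, a wire is true if the function it carries is positive at $a$, and false if that function is negative. Also, the absolute value at the output of a gate is at least half of the smallest absolute value at its inputs. From now on let $v$ be the function carried by the output of the circuit, and put $\nu=2^{-m-1-g}$. If the circuit is unsatisfiable, then $v\le0$ on $[0,1]$. If it is satisfiable, then $\max v\ge\nu$ by \eqref{signs}.

We append three more lines. The first negates the output, so that $d_{n-2}=\kappa-v$ for some $\kappa\in[0,1]$. The second is $d_{n-1}=|d_1-1|$. The third has
\[
\ell_n=\tfrac14d_{n-2}+\tfrac38(d_1+d_{n-1}),\qquad c_n=\tfrac14\kappa+\tfrac38-\tfrac18\nu .
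\]
Then $n\le m+3g+3$ and $c_n-\ell_n=v/4-\nu/8$.

\emph{Step 2: a cascade that runs the program.} Put $\sigma=\nu/(64n)$, so that $(1+\sigma)^n<2$. Define $C_{ij}=(1+\sigma c_i)\pi_{ij}$ for $j<i$, $C_{ii}=0$, and $\theta_i=1/2$. For $s\in[0,1]$, induction gives $\bar u_i(s)\le1$ and $\bar w_i(s)\le1+\sigma$. By \eqref{fold},
\[
0\le U_i(w)-(1-|w-1|)\le\sigma^2\qquad\text{for }0\le w\le1+\sigma .
\]
Take $s=1-\sigma a$ with $a\in[0,1]$, and let $\rho_i=\max_{j\le i}|\bar u_j(s)-1+\sigma d_j(a)|$. Then $\rho_1=0$, and \eqref{static} and \eqref{prog} give
\[
|\bar w_i(s)-1-\sigma(c_i-\ell_i(a))|\le(1+\sigma)\rho_{i-1}+\sigma^2,\qquad \rho_i\le(1+\sigma)\rho_{i-1}+2\sigma^2 .
\]
Both right sides are therefore at most $\Gamma:=4n\sigma^2=\sigma\nu/16$. For $i=n$ we obtain
\[
\big|\bar w_n(1-\sigma a)-1-\tfrac14\sigma v(a)+2\Gamma\big|\le\Gamma .
\]
If the circuit is satisfiable, then $\bar w_n(s_*)\ge1+\Gamma$ for some $s_*\in[1-\sigma,1]$. If it is not, then $\bar w_n\le1-\Gamma$ on $[1-\sigma,1]$.

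The latter bound extends to all of $[0,1]$. For $s\le1-\sigma$ we have $(1+\sigma)s<1$, so $\bar u_{n-1}(s)=(1+\sigma)s$ and
\[
\bar w_n(s)=(1+\sigma c_n)\big(\tfrac14\bar u_{n-2}(s)+\tfrac38(2+\sigma)s\big).
\]
The Lipschitz constant of $\bar u_{n-2}$ is at most $(1+\sigma)^n<2$. So $\bar w_n$ is increasing on $[0,1-\sigma]$.

\emph{Step 3: the epidemic.} Apply Proposition \ref{prop:real} with $\eps=\Gamma K^{-n}/4$ and $\delta=c_0\eps^2K^{-2n}$, and let $A=B$ and $k=\delta^2$. These data have the stated form and can be computed in time polynomial in the size of the circuit.

If the circuit is unsatisfiable, then $s(t)\le1+\eps$ gives
\[
\eta_n\le w_n\le1-\Gamma+K^{n-1}\eps+K^n\eps\le1-\Gamma/2\qquad\text{a.e.}
\]
Since $\eta_n$ is continuous, (a) holds. If the circuit is satisfiable, then $w_n\ge1+\Gamma-2K^{n-1}\eps-K^n\eps>1$ a.e.\ on an interval of length $1$. By \eqref{rule}, $w_n>1$ implies $\eta_n\ge1$ and $f_n<1$, so (b) holds.
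\end{proof}\medskip

\begin{remark}
The reduction uses an exponentially small threshold and an exponentially small margin $\Gamma$. Unless P${}={}$NP, Theorem \ref{th:np} excludes an exact polynomial-time criterion on networks that would play the role of the scalar peak formula in \cite{ACF}. It does not exclude approximate forecasts whose cost is polynomial in $1/k$ and in the inverse of the accuracy.
\end{remark}

\section{Conclusion}
The network SIR model with total control and local threshold rules is well posed in the equivalent-control sense whenever the self-weights are positive. However, the short list of behaviors of the scalar model has no counterpart on networks. For suitable parameters, one epidemic on a path realizes every combination of local regimes, and exact prediction of a lockdown is NP-hard. These are worst-case statements, obtained with small thresholds and tuned weights. We have not bounded the number of waves from above, nor determined how many patterns occur when the thresholds stay bounded away from zero.

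\end{document}
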